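# The Underlying Rank and Monotone Rank of Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The *underlying rank* of a matrix is the least rank consistent with the order of its entries, and the *monotone rank* is the least rank consistent with the order within each column. We ask what these ranks are for noise, that is, for an $m\times n$ matrix with independent entries from one continuous distribution. The following statements hold with high probability. The underlying rank of $n\times n$ noise lies between $n-8(n\log n)^{1/3}$ and $n-n^{1/10}/\log n$, and it equals $m$ once $n-m\ge 20\sqrt{n\log n}$. Monotone rank saturates much later. For $n=m^{1+\alpha+o(1)}$ with fixed $0<\alpha<1$, it is $m-(c+o(1))\log m$, where $c\in(0,1)$ solves $1-c+c\log c=\alpha$. It reaches its largest possible value, $m-1$, at a sharp threshold of $\frac12m^2\log\log m$ columns.

## 1 Introduction

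A recording of neural activity, such as a calcium imaging movie, reports firing rates through an unknown increasing function. Such a function can change the rank of the data matrix completely, but it does not change the order of the entries. For this reason, Lienkaemper's dissertation [6], building on joint work with Curto, Londono Alvarez and Santa Cruz, measures dimension using the order alone. This leads to the underlying rank $\operatorname{urank}(A)$. If each column may be distorted by its own function, it leads to the monotone rank $\operatorname{mrank}(A)$.

Before using either number as evidence of structure, we would like to know what it reports when there is no structure. Call $A$ a *noise matrix* if its entries are independent draws from one continuous distribution. The minimal nodes of noise are counted in [6], but its two ranks are not determined there. How many dimensions of noise can a well-chosen nonlinearity remove? How long must a recording be before none can be removed?

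We begin with underlying rank. Throughout, logarithms are natural, and "with high probability" means with probability tending to one as the matrix grows.

**Theorem 1.** *Let $A$ be an $m\times n$ noise matrix with $m\le n$ and $n\ge3$. Let $1\le k\le m$ and $l=n-m+k$. If $kl^2\ge400\,n\log n$, then*
$$\mathbb P(\operatorname{urank}(A)\le m-k)\le4\cdot2^{-kl}.$$
*In particular, if $n-m\ge20\sqrt{n\log n}$, then $\operatorname{urank}(A)=m$ with high probability.*

For square matrices, on the other hand, a single increasing function can remove polynomially many dimensions.

**Theorem 2.** *If $A$ is an $n\times n$ noise matrix, then with high probability*
$$n-8(n\log n)^{1/3}\le\operatorname{urank}(A)\le n-\frac{n^{1/10}}{\log n}.$$

We do not determine the exponent in Theorem 2. For monotone rank our results are sharp. The function
$$I(c)=1-c+c\log c$$
decreases from $1$ to $0$ on $(0,1)$.

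**Theorem 3.** *Fix $0<\alpha<1$, and let $c_\alpha\in(0,1)$ solve $I(c_\alpha)=\alpha$. If $A$ is an $m\times n$ noise matrix with $n=m^{1+\alpha+o(1)}$, then with high probability*
$$\operatorname{mrank}(A)=m-(c_\alpha+o(1))\log m.$$

**Theorem 4.** *Fix $0<\varepsilon<1/2$, and let $A$ be an $m\times n$ noise matrix with $m\to\infty$.*

1. *If $n\ge(\frac12+\varepsilon)m^2\log\log m$, then $\operatorname{mrank}(A)=m-1$ with high probability.*
2. *If $n\le(\frac12-\varepsilon)m^2\log\log m$, then $\operatorname{mrank}(A)\le m-2$ with high probability.*

Thus underlying rank saturates after $(1+o(1))m$ columns, while monotone rank needs slightly more than quadratically many.

In Section 2, we compare these results with earlier work. In Section 3, we describe high monotone rank using a dual point arrangement. Sections 4, 5, 6 and 7 prove Theorems 1, 2, 3 and 4, respectively. We end with open questions in Section 8.

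## 2 Mathematical context

**Definition 2.1.** Let $A$ be an $m\times n$ matrix with distinct entries. Its *underlying rank* is the least rank of a matrix whose entries are in the same strict order as those of $A$. Its *monotone rank* is the least rank of a matrix which has the same strict order as $A$ within each column.

Notice that $\operatorname{mrank}(A)\le\operatorname{urank}(A)$. Subtracting column means shows that $\operatorname{mrank}(A)\le m-1$. The distributions of both ranks are the same for every noise distribution, so we take the entries to be uniform on $[0,1]$.

### 2.1 Radon rank and sign rank

Monotone rank is due to Egger et al.; see [7]. The Radon rank of [6, 7] is a lower bound for both ranks, but it is always $O(\log n)$. Using sign rank, the same works construct $n\times n$ matrices for which both ranks are at least $\sqrt n-1$, when $n$ is a power of two. The counting bound for sign rank in [1] shows that both ranks of square noise are at least a small constant times $n$. These bounds do not locate the rank relative to its maximum.

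### 2.2 Spatial preferences

The columns of $A$ can be read as rankings of $m$ alternatives. The least dimension in which they are rankings by Euclidean distance lies between $\operatorname{mrank}(A)-1$ and $\operatorname{mrank}(A)$. To see this, lift the alternatives to a paraboloid for one inequality, and move the voters far away for the other. Thus Theorem 3 holds for this dimension too. Bogomolnaia and Laslier [2] study its worst case. Thorburn, Polukarov and Ventre [17] show that most profiles cannot be represented when the dimension is small compared with $m$ and $n$.

### 2.3 Weyl chambers and random covering

The closest tool in the literature is the formula of Kabluchko, Vysotsky and Zaporozhets [5] for the number of orders which occur in a fixed generic linear subspace. Theorem 1 is a bound of this kind for a determinantal variety. In Theorems 3 and 4, the subspace may be chosen after the orders are seen.

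Theorem 4 is also a threshold for covering a sphere by random cones. It resembles the capacity problem for the negative perceptron [10], in which the covering sets are caps.

## 3 The geometry of high monotone rank

A matrix of monotone rank $d$ comes from a point arrangement in $\mathbb R^d$ [6]. When $d$ is close to $m$, it is easier to use the Gale dual arrangement, which has dimension $m-1-d$.

**Definition 3.1.** An arrangement $p=(p_1,\dots,p_m)$ in $\mathbb R^k$ is *balanced* if $\sum_ip_i=0$. Given a column, list its rows as $i_1,\dots,i_m$ in decreasing order of their entries. For $1\le t<m$, we call $\{i_1,\dots,i_t\}$ a *top set* and $S_t=p_{i_1}+\dots+p_{i_t}$ a *partial sum*. The column *accepts* $p$ if $S_1,\dots,S_{m-1}$ positively span $\mathbb R^k$. Otherwise it *rejects* $p$.

Acceptance is an open condition. For $k=1$, it means that the partial sums take both signs.

**Lemma 3.2.** *For $1\le k<m$, we have $\operatorname{mrank}(A)\le m-1-k$ if and only if some balanced arrangement in $\mathbb R^k$ is accepted by every column.*

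*Proof.* For balanced $p$ and $b\in\mathbb R^m$, summation by parts gives
$$\sum_ib_ip_i=\sum_{t<m}(b_{i_t}-b_{i_{t+1}})S_t.$$
Vectors positively span exactly when they span and some strictly positive combination of them vanishes. Thus a column accepts $p$ exactly when the map $b\mapsto\sum b_ip_i$ is onto and its kernel contains a vector ordered like that column.

The kernels of these surjections are precisely the subspaces of dimension $m-k$ containing the all-ones vector. After centering columns, such a subspace contains all the column orders if and only if its mean-zero part does. This part has dimension $m-1-k$. ∎

We use two forms of the classical cycle lemma; see [13].

**Lemma 3.3.**

1. *Suppose $b$ real numbers sum to zero, and no nonempty proper subset of them does. In any cyclic order, exactly one starting point makes all partial sums nonnegative. Thus $(b-1)!$ orderings have this property.*
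2. *Suppose $b$ integers sum to $-h<0$. In any cyclic order, at most $h$ starting points make all proper partial sums greater than $-h$.*

*Proof.* For (1), we must start just after the unique minimum of the partial sums. For (2), extend the sequence periodically. Each valid starting point gives a strict running minimum $b$ steps later. The running minimum drops by $h$ per period, and by at least one each time it drops. ∎

In particular, suppose $m\ge3$ and $p\in\mathbb R^m$ is balanced with no other vanishing nonempty subset sum. Then a random column rejects $p$ with probability exactly $2/m$.

**Example 3.4.** Let $A_{ij}=n\cdot((i-j)\bmod n)+j$ for $1\le i,j\le n$, where $n\ge2$. The columns realize all cyclic shifts of one order. Any balanced $p\in\mathbb R^n$ is rejected by a shift starting after a minimum of its partial sums, so $\operatorname{mrank}(A)=n-1$. Thus the bound $\operatorname{urank}(A)\le n-1$ of [6] is attained for all $n\geq 2$, which is left open there. We regard this as essentially known, since cyclic profiles are used for the same purpose in [2].

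Finally, write $H_N=1+\frac12+\dots+\frac1N$, and let ${N\brack r}$ count the permutations of $N$ objects with $r$ cycles. The number $N{N\brack r}/N!$ is the elementary symmetric polynomial of degree $r-1$ in $1,\frac12,\dots,\frac1{N-1}$. Choosing its factors one at a time gives
$$\frac{(H_{N-1}-H_{r-1})^{r-1}}{N\,(r-1)!}\le\frac1{N!}{N\brack r}\le\frac{H_{N-1}^{\,r-1}}{N\,(r-1)!}.\tag{1}$$

## 4 Critical points: a lower bound for underlying rank

Let $N=mn$. The matrices with distinct entries form $N!$ open *chambers*, one for each order, and noise selects a chamber uniformly. We count the chambers which contain a low-rank matrix by assigning a critical point to each one.

A partition of the $N$ positions into $r$ blocks determines a *flat* $F$, the $r$-dimensional space of matrices which are constant on blocks. Let $w(F)$ be the product of $(|\text{block}|-1)!$ over the blocks. Then
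$$\sum_{\dim F=r}w(F)={N\brack r}.$$

Let $\mathcal M_j$ be the manifold of matrices of rank exactly $m-j$. It has codimension $jl_j$, where $l_j=n-m+j$. Let $\mathcal X=\bigcup_{j\ge k}\mathcal M_j$. We make two generic choices.

First, choose a matrix $E$ so small that every chamber meeting $\mathcal X$ also meets $\mathcal X+E$. By Sard's theorem, we may assume that each $\mathcal M_j+E$ is transverse to each flat. Then
$$\mathcal M_{j,F}=(\mathcal M_j+E)\cap F$$
is either empty or a manifold of dimension $\dim F-jl_j$.

Second, choose a matrix $Z$ so that $h(b)=\frac12\|b-Z\|^2$ has the following properties.

* All critical points of $h$ on each $\mathcal M_{j,F}$ are nondegenerate.
* If $F\subsetneq F'$, then no point of $\mathcal M_{j,F}$ is critical on $\mathcal M_{j,F'}$.

Almost every $Z$ has the first property [9, Theorem 6.6]. The second fails only if $Z=b+\nu$ with $b\in\mathcal M_{j,F}$ and $\nu$ normal to $\mathcal M_{j,F'}$ at $b$. These pairs form a manifold of dimension $N+\dim F-\dim F'<N$, so almost every $Z$ has both properties.

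**Lemma 4.1.** *Let $\kappa(j,F)$ be the number of critical points of $h$ on $\mathcal M_{j,F}$. At most $\sum_{j\ge k}\sum_F\kappa(j,F)\,w(F)$ chambers meet $\mathcal X$.*

*Proof.* Let $C$ be such a chamber, and let $b$ minimize $h$ on the closed set $(\mathcal X+E)\cap\overline C$. Let $F$ be the smallest flat containing $b$, and choose $j$ with $b\in\mathcal M_{j,F}$. A neighborhood of $b$ in $F$ lies in $\overline C$, so $b$ is critical on $\mathcal M_{j,F}$.

Let $T$ be the tangent space of $\mathcal M_j+E$ at $b$. By transversality, we can write $b-Z=\nu+\lambda$ uniquely with $\nu\perp T$ and $\lambda\perp F$. The entries of $\lambda$ sum to zero on each block. They do not sum to zero on a nonempty proper subset of a block, since $b$ would then be critical for a larger flat.

Now let $R$ be a nonempty proper subset of a block, consisting of the positions in that block which are largest in the order of $C$. Let $F'$ be spanned by $F$ and the indicator $\mathbf 1_R$. Since $T+F=\mathbb R^N$, some vector $\mathbf 1_R+f$ with $f\in F$ is tangent to $\mathcal M_{j,F'}$ at $b$. A curve in $\mathcal M_{j,F'}$ with this velocity initially stays in $\overline C$. Minimality therefore gives
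$$0\le\langle b-Z,\mathbf 1_R+f\rangle=\langle\lambda,\mathbf 1_R\rangle.$$

Thus $C$ orders each block so that $\lambda$ has nonnegative partial sums. The order between blocks is determined by $b$. By Lemma 3.3, at most $w(F)$ chambers give the same point $b$. ∎

**Lemma 4.2.** *If $\dim F=r\ge jl_j$, then $\kappa(j,F)\le(3e^2n/l_j)^r$.*

*Proof.* Take any finite set of critical points. Choose an orthogonal matrix $Q$ such that, at each of them, the last $m-j$ rows of $Q(b-E)$ are independent. At each there is a unique $j\times(m-j)$ matrix $X$ satisfying
$$G(X,b):=\begin{pmatrix}I_j&X\end{pmatrix}Q(b-E)=0.$$

We regard $G$ as a function of $X$ and $b\in F$. Near each solution, its zero set is a graph over $\mathcal M_{j,F}$. The kernel of its derivative projects isomorphically onto the tangent space of $\mathcal M_{j,F}$, so it has dimension $r-jl_j=j(m-j)+r-jn$. Thus $G$ is a submersion there.

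It follows that each of our points gives a nondegenerate critical point of the Lagrangian $h(b)-\langle Y,G(X,b)\rangle$. This is an isolated complex solution of the Lagrange equations. In the variable groups $(X,b,Y)$, these consist of

* $jn$ equations of degree at most $(1,1,0)$,
* $j(m-j)$ equations of degree at most $(0,1,1)$,
* $r$ equations of degree at most $(1,1,1)$.

By the multihomogeneous Bézout theorem [11], the number of isolated solutions is at most the coefficient of $x^{j(m-j)}\beta^ry^{jn}$ in
$$(x+\beta)^{jn}(\beta+y)^{j(m-j)}(x+\beta+y)^r.$$
Evaluating at $x=y=1$ and $\beta=l_j/n\le1$ bounds this coefficient by
$$(1+\beta)^{2jn}(3/\beta)^r\le e^{2jl_j}(3n/l_j)^r\le(3e^2n/l_j)^r.\qquad∎$$

*Proof of Theorem 1.* By (1), we have ${N\brack r}/N!\le(eH_{N-1}/r)^r$, and $H_{N-1}\le3\log n$. The two lemmas give
$$\mathbb P(\operatorname{urank}(A)\le m-k)\le\sum_{j\ge k}\ \sum_{r\ge jl_j}\left(\frac{9e^3n\log n}{jl_j^2}\right)^r.$$
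Since $9e^3<200$, each ratio is at most $1/2$. The integers $jl_j$ increase strictly with $j$, so the sum is at most $4\cdot2^{-kl}$. For the last assertion, take $k=1$. ∎

**Example 4.3.** The zebrafish recording in [6] has $2042$ neurons and $54000$ time points. A matrix of this shape has Radon rank at most $18$. By Theorem 1, noise of this shape has underlying rank exactly $2042$, except with probability below $2^{-50000}$.

## 5 Splitting bins: an upper bound for underlying rank

The lower bound in Theorem 2 is the case $m=n$ of Theorem 1. For the upper bound, we round the entries of $A$ into bins and then pull the two halves of each bin slightly apart. The halves are independent of the rounded matrix, and we use this remaining randomness to cancel its smallest singular values.

Let $k=\lceil n^{1/10}/\log n\rceil$ and $M=\lfloor\sqrt n\rfloor$, so that
$$k^5/M=O(\log^{-5}n).\tag{2}$$
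Divide $[0,1]$ into $M$ equal bins. Let $B_{ij}$ be the number of the bin containing $A_{ij}$, normalized to have mean zero and variance one. Then $|B_{ij}|\le\sqrt3$, and consecutive values differ by more than $3/M$.

Let $\xi_{ij}$ be $1$ or $-1$ according as $A_{ij}$ lies in the upper or lower half of its bin. These are independent fair signs, independent of $B$. Let $E_s$ agree with $\xi$ on the positions in bin $s$ and vanish elsewhere.

**Observation 5.1.** If $0\le c_s\le1/M$ for all $s$ and $\epsilon>0$, then $B+\sum_sc_sE_s+\epsilon A$ has the same order as $A$.

Write $B=U\operatorname{diag}(\sigma_1,\dots,\sigma_n)V^T$ with $\sigma_1\le\dots\le\sigma_n$. Let $U_1$ and $V_1$ consist of the first $k$ columns of $U$ and $V$.

**Lemma 5.2.** *With high probability, $\sigma_i=\Theta(i/\sqrt n)$ uniformly for $i\ge k$, every row of $U_1$ and $V_1$ has squared norm $O(k/n)$, and every bin contains at most $2n^2/M$ entries.*

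*Proof.* Wei [18, Corollary 1.11] shows that $\sigma_i=\Theta(i/\sqrt n)$ except with probability $e^{-\Omega(i)}$. The result holds for i.i.d. subgaussian entries of mean zero and variance one, provided that every interval of length $2s$ has probability at most $s$, for one sufficiently small constant $s$. The constants depend only on the subgaussian bound. Our entries satisfy these assumptions for large $n$, so a union bound gives the first claim. The third is a Chernoff bound.

For the second, we use the standard device of removing a row. Let $r_i$ be row $i$ of $B$, and let $B'$ be $B$ with this row set to zero. Let $\Pi$ project onto the $k$ lowest right singular vectors of $B'$. Then $\|B'\Pi\|_{\rm op}\le\sigma_k$. Since $\Pi$ is independent of $r_i$, the Hanson–Wright inequality [12] gives $\|\Pi r_i\|\ge\sqrt k/2$ except with probability $2e^{-\Omega(k)}$.

If $u$ is a unit vector in the column span of $U_1$, then
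$$|u_i|\,\|\Pi r_i\|=\|\Pi B^Tu-\Pi B'^Tu\|\le2\sigma_k.$$
Thus $|u_i|=O(\sqrt{k/n})$. Now maximize over $u$, take a union bound over $i$, and repeat for $B^T$. ∎

*Proof of Theorem 2.* Fix $B$ as in Lemma 5.2, so that only $\xi$ is random. All matrix norms below are Frobenius norms. Let $D$ be diagonal, with entries $k/\sqrt n$ for $i\le k$ and $\sigma_i$ for $i>k$. Then $\operatorname{tr}D^{-1}=O(\sqrt n\log n)$. Define
$$\mathcal N(E)=D^{-1/2}U^TEVD^{-1/2},\qquad G_s=U_1^TE_sV_1.$$
The map $\mathcal N$ preserves rank. We have $\mathcal N(B)=\operatorname{diag}(\Delta,I_{n-k})$ with $\|\Delta\|=O(\sqrt k)$. Summing variances over positions gives
$$\mathbb E\|G_s\|^2=O(k^2/M),\qquad\sum_s\mathbb E\|\mathcal N(E_s)\|^2=\mathbb E\|\mathcal N(\xi)\|^2=(\operatorname{tr}D^{-1})^2.\tag{3}$$

Let $\mathcal B$ be the ball of $k\times k$ matrices $X$ with $\|X+\Delta\|\le1$. For $X\in\mathcal B$, set
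$$c_s(X)=c_0+\frac k{\sqrt n}\langle G_s,X\rangle,\qquad c_0=n^{-1/2}\log^{-3/2}n.$$
Hoeffding's inequality, applied to each entry, gives $\max_s\|G_s\|=O(k\sqrt{\log n/M})$ with high probability. By (2), the second term of $c_s(X)$ is then $O(n^{-1/2}\log^{-2}n)$. Thus $0\le c_s(X)\le1/M$ throughout $\mathcal B$.

Next, consider the random linear map
$$\Phi(X)=\frac k{\sqrt n}\sum_s\langle G_s,X\rangle\,\mathcal N(E_s).$$
Since $\sum_s\mathbb E[\langle G_s,X\rangle E_s]=U_1XV_1^T$, we have $\mathbb E\Phi(X)=\operatorname{diag}(X,0)$. The summands are independent. Also, any two linear forms $a,b$ in $\xi$ satisfy $\mathbb Ea^2b^2\le3\,\mathbb Ea^2\,\mathbb Eb^2$. Therefore (3) gives
$$\mathbb E\|\Phi-\mathbb E\Phi\|^2\le\frac{3k^2}n\sum_s\mathbb E\|G_s\|^2\,\mathbb E\|\mathcal N(E_s)\|^2=O\!\left(\frac{k^4\log^2n}M\right).$$
We have $\|X\|^2=O(k)$ on $\mathcal B$, so by (2), $\sup_{X\in\mathcal B}\|\Phi(X)-\mathbb E\Phi(X)\|\to0$ in probability. Similarly, $\mathbb E\|\mathcal N(c_0\xi)\|^2=O(1/\log n)$.

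Thus, with high probability, we can choose $\epsilon>0$ so that for all $X\in\mathcal B$,
$$\mathcal N\Big(B+\sum_sc_s(X)E_s+\epsilon A\Big)=\begin{pmatrix}\Delta+X&0\\0&I\end{pmatrix}+R(X),\qquad\|R(X)\|\le\frac14.$$
Write $R(X)$ in blocks. The continuous map
$$X\mapsto-\Delta-R_{11}+R_{12}(I+R_{22})^{-1}R_{21}$$
sends $\mathcal B$ into itself, since $\frac14+\frac1{12}<1$. By Brouwer's theorem it has a fixed point. At that point, the Schur complement of the lower right block vanishes, so the matrix has rank $n-k$. By Observation 5.1, $\operatorname{urank}(A)\le n-k$. ∎

## 6 Records: the monotone rank of wide matrices

In this section $n=m^{1+\alpha+o(1)}$. Fix $c\in(0,1)$ and let $k=\lfloor c\log m\rfloor$. Theorem 3 follows from Propositions 6.1 and 6.3 by letting $c$ approach $c_\alpha$ from each side.

### 6.1 Rejecting every arrangement

**Proposition 6.1.** *If $I(c)<\alpha$, then $\operatorname{mrank}(A)\ge m-k$ with high probability.*

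*Proof.* By [5, Theorem 2.1 and Proposition 2.12], a random column rejects any fixed balanced arrangement in $\mathbb R^k$ with probability at least $q=2{m\brack k}/m!$. By (1), $q=m^{-I(c)+o(1)}$.

For each $p$, consider the set of orders which reject $p$. We bound the VC dimension of this family of sets. The partial sums fail to positively span exactly when they do not span, or when they lie weakly on one side of a hyperplane spanned by $k-1$ of them. Thus rejection is determined by the signs of at most $m^k$ determinants, each of degree $k$ in the $mk$ coordinates of $p$.

Now, $u$ polynomials of degree at most $k$ in $v$ variables have at most $(50ku/v)^v$ sign patterns when $u\ge v\ge2$ [8, Theorem 6.2.1]. So if $s$ orders are shattered, then $2^s\le(50\,s\,m^k)^{mk}$. The VC dimension is therefore $d=O(m\log^3m)$.

By the $\varepsilon$-net theorem [4], a sample of size $O\big(q^{-1}(d\log(d/q)+\log(1/\delta))\big)$ meets every set of probability at least $q$ in the family, except with probability $\delta$. For $\delta=1/m$, this size is $m^{1+I(c)+o(1)}\le n$. Thus every arrangement is rejected by some column, and Lemma 3.2 applies. ∎

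### 6.2 Constructing an accepted arrangement

Fix a list $a_1,\dots,a_m$ of the rows and a vector $w_a\in\mathbb R^k$ for each row $a$. For $t\ge2$, call $a_t$ a *record* of a column if its entry is the largest or the smallest among those of $a_1,\dots,a_t$. Its *signed vector* is $w_{a_t}$ in the first case and $-w_{a_t}$ in the second.

**Lemma 6.2.** *If the signed vectors of every column positively span $\mathbb R^k$, then $\operatorname{mrank}(A)\le m-1-k$.*

*Proof.* Set $p_{a_t}=\epsilon^tw_{a_t}$ for $t\ge2$, and choose $p_{a_1}$ to make $p$ balanced. If $a_t$ is a high record, then all rows above it occur later in the list. Thus one partial sum equals $\epsilon^t(w_{a_t}+O(\epsilon))$. For a low record, balance gives a partial sum $-\epsilon^t(w_{a_t}+O(\epsilon))$. So every column accepts $p$ when $\epsilon$ is small. ∎

**Proposition 6.3.** *If $I(c)>\alpha$, then $\operatorname{mrank}(A)\le m-1-k$ with high probability.*

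*Proof.* Let $\delta=(I(c)-\alpha)/2$ and $h=\lceil3/\delta\rceil$. Start with the list $1,\dots,m$ and with vectors $w_a$ in general position. We show that most columns satisfy Lemma 6.2 with room to spare, and then we repair the others.

*Fragile columns.* Consider the records of a column among rows $1,\dots,s$. Call the column *$s$-fragile* if we can delete at most $h$ of these records so that the remaining signed vectors do not positively span. Call it *fragile* if it is $m$-fragile. A fragile column is $s$-fragile for every $s$.

Each row $t\ge2$ is a record with probability $2/t$, independently, and the signs are independent and fair. By Wendel's theorem [19], $R\ge1$ randomly signed vectors in general position fail to positively span with probability $\mathbb P(\operatorname{Bin}(R-1,\frac12)\le k-1)$. This is at most
$$\mathbb P\big(\operatorname{Bin}(R,\tfrac12)\le k\big)\le c^{-k}\Big(\frac{1+c}2\Big)^R,$$
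and the last bound is also valid for $R=0$.

Let $R$ count the records among the first $s$ rows, and let $x=1/\log m$. A union bound over deletions gives
$$\begin{aligned}\mathbb P(s\text{-fragile})&\le x^{-h}c^{-k}\,\mathbb E\Big(\frac{1+c}2+x\Big)^R\\&=x^{-h}c^{-k}\prod_{t=2}^s\Big(1-\frac{1-c-2x}t\Big)\le m^{-I(c)+o(1)}\Big(\frac ms\Big)^{1-c},\end{aligned}$$
uniformly in $s$.

*The rows used for repairs.* Let $\ell=k+1+h$. The two *ends* of a column are its top $\ell$ rows and its bottom $\ell$ rows. For column $j$, let $P_j$ be the end whose least row index is larger, and let $\mu_j$ be that index.

The event $\mu_j\le s$ says that both ends meet $\{1,\dots,s\}$. It has probability at most $(\ell s/m)^2$, and it is independent of the relative order of the first $s$ rows. Therefore
$$\mathbb P(j\text{ is fragile and }\mu_j\le s)\le m^{-I(c)+o(1)}(s/m)^{1+c}.$$

Let $T$ be the union of the sets $P_j$ over fragile columns. Splitting the range of $\mu_j$ dyadically gives
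$$\mathbb E\sum_{t\in T}\frac1t\le\sum_j\mathbb E\Big[\frac\ell{\mu_j}\mathbf 1_{j\text{ fragile}}\Big]\le n\,m^{-1-I(c)+o(1)}=m^{-2\delta+o(1)}.$$
So $\sum_{t\in T}1/t\le m^{-\delta}$ with high probability. In particular, $1\notin T$.

Let $T_j\subseteq T$ be the same union taken over fragile columns other than $j$. It is independent of column $j$. Suppose $\sum_{t\in T_j}1/t\le m^{-\delta}$, so that also $|T_j|\le m^{1-\delta}$. Then column $j$ has at least $h$ records in $T_j$ with probability at most $(2m^{-\delta})^h$. Its ends contain at least $h$ rows of $T_j$ with probability at most $(2\ell m^{-\delta})^h$. Since $n\le m^2$, with high probability neither event occurs for any $j$.

*The repair.* For each fragile $j$, select $k+1$ rows of $P_j\setminus T_j$. These selections are disjoint. Form a new list consisting of

1. the rows outside $T$, in their original order;
2. the selected rows of each fragile column, from least to most extreme in that column;
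3. the rest of $T$.

If a row is selected for $j$, then every row beyond it at that end of column $j$ belongs to $P_j$ and occurs later in the new list. Thus the rows selected for $j$ are all records of $j$, with the same sign. Redefine their $k+1$ vectors so that they positively span.

A column which is not fragile has $T_j=T$. It keeps all its records outside $T$, with the same signed vectors, so it loses fewer than $h$ records. Its signed vectors therefore still positively span. Lemma 6.2 completes the proof. ∎

## 7 How many columns force full monotone rank?

We now take $k=1$ in Lemma 3.2. A fixed generic vector is accepted by all $n$ columns with probability about $e^{-2n/m}$. Informally, both parts of Theorem 4 say that there are $(\log m)^{(1+o(1))m}$ effectively different vectors to try.

### 7.1 Above the threshold

**Proposition 7.1.** *If $A$ is an $m\times n$ noise matrix with $n\ge m\ge3$, then*
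$$\mathbb P(\operatorname{mrank}(A)\le m-2)\le\sum_{s=0}^{m-2}\binom ns\Big(\frac{4H_{m-1}}m\Big)^s\Big(1-\frac2m\Big)^{n-s}.$$

*Proof.* Let $V$ be the space of balanced vectors in $\mathbb R^m$. Fix a flag $0=V_{-1}\subset V_0\subset\dots\subset V_{m-2}=V$ with $\dim V_s=s+1$. For a nonempty proper set $R$ of rows, let $f_R(p)=\sum_{i\in R}p_i$.

We first put the columns in general position. Choose deterministic maps $g_1,\dots,g_n\in GL(V)$ with two properties.

* For every choice of column orders which all accept a common vector, there is a $p$ such that column $j$ accepts $g_jp$ for all $j$.
* Any $s+1$ forms $f_R\circ g_j$ are independent on $V_s$, provided that their columns $j$ are distinct. The same holds if one column occurs twice, with sets which are neither equal nor complementary.

The first property holds when all $g_j$ are near the identity, because there are finitely many choices of orders. The second holds generically, because $g_j$ can carry any one or two independent forms to any others.

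Let $\mathcal G$ be the set of nonzero $p\in V$ such that, for every $j$, the partial sums of $g_jp$ in column $j$ are neither all strictly positive nor all strictly negative. If $\operatorname{mrank}(A)\le m-2$, then $\mathcal G$ is nonempty. Take the least $s$ for which $\mathcal G$ meets $V_s$. Projectively, $\mathcal G\cap V_s$ is a compact subset of the affine space $\mathbf P(V_s)\setminus\mathbf P(V_{s-1})$. Let $p$ represent an extreme point of its convex hull.

For each column $j$ which rejects $g_jp$, choose a top set $R_j$ with $f_{R_j}(g_jp)=0$. These equations cut out only the line through $p$ in $V_s$. Otherwise we could move $p$ slightly in two opposite directions while preserving the equations and all acceptances, contradicting extremality. Thus some $s$ of these equations, from a set $J$ of columns, already determine the line.

We take a union bound over $s$, $J$ and $(R_j)_{j\in J}$. Once these are fixed, the line is deterministic.

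For $j\notin J$, no nonempty proper subset sum of $g_jp$ vanishes. So the condition which $\mathcal G$ imposes on column $j$ has probability $1-2/m$.

For $j\in J$, the only such sums which vanish are those over $R_j$ and its complement. Let $t=|R_j|$. Applying Lemma 3.3 to both parts, the probability that $R_j$ is a top set and that the column rejects $g_jp$ is at most
$$\binom mt^{-1}\frac2{t(m-t)}.$$
Summing over $R_j$ gives $\sum_{t=1}^{m-1}\frac2{t(m-t)}=4H_{m-1}/m$. The result follows from independence of the columns. ∎

*Proof of Theorem 4(1).* Write $n=\lambda m^2$ with $\lambda\ge1$. The sum in Proposition 7.1 is at most
$$e^{2-2\lambda m}\sum_{s\le m}\frac{(4\lambda H_{m-1}m)^s}{s!}\le e^2\big(4e\lambda H_{m-1}e^{-2\lambda}\big)^m.$$
This tends to zero when $\lambda\ge(\frac12+\varepsilon)\log\log m$. ∎

### 7.2 Below the threshold

We build a large family of candidate vectors and reveal the columns one at a time. Lemma 7.3 shows that a column rarely rejects a large fraction of the remaining candidates. Lemma 7.4 shows that it almost never rejects nearly all of them. This strategy is in the spirit of Talagrand's work on random half-cubes [16].

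Throughout, $m$ is large, and
$$K=\lfloor(\log m)^{1-\varepsilon}\rfloor,\qquad\eta=e^{-(\log m)^\varepsilon/20},\qquad r=\lceil e^{\log^4m}\rceil.$$
Let $\mathcal P$ be the set of balanced $p\in\mathbb R^m$ with all $p_i\in(\mathbb Z+\frac1m)\cap[-K,K]$. No nonempty proper subset sum of such a vector vanishes, so each is rejected with probability $2/m$.

**Lemma 7.2.** *There is a family $\mathcal F\subseteq\mathcal P$ with $\log|\mathcal F|\ge m\log K-O(m)$ whose members have norm at least $\sqrt m$, and such that of any two members, one is at distance at least $\sqrt m$ from the line spanned by the other.*

*Proof.* Let $b=\lfloor(m-1)/2\rfloor$. At least $K^b/(Km)$ vectors in $\{0,\dots,K-1\}^b$ have the same sum. Concatenate one of them with the negative of another, append $-1$ and if necessary $0$, and add $1/m$ to every coordinate. This shows that $|\mathcal P|\ge K^{m-2}/(Km)^2$.

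By volume, a ball of radius $2\sqrt m$ contains $e^{O(m)}$ points of a translate of $\mathbb Z^m$. The points of $\mathcal P$ within $\sqrt m$ of a line through the origin are covered by $2K+1$ such balls. Now discard the vectors of norm less than $\sqrt m$, and choose $\mathcal F$ greedily. ∎

**Lemma 7.3.** *A random column rejects two given distinct members of $\mathcal F$ with probability at most $\eta/m$.*

*Proof.* Call them $p$ and $p'$. By reversing the column and replacing $p'$ with $-p'$, it is enough, up to a factor of four, to bound the probability that both have nonnegative partial sums. Let $\varphi=1/K$. By Lemma 7.2, the angle between $p$ and $p'$ is at least $\varphi$, and they span a parallelogram of area at least $m$.

Let $T=\lfloor\sqrt m\rfloor$. A sequence of $T$ independent uniform rows has no repetition with probability at least $1/2$. So, at the cost of a factor of two, we may estimate events about the top $T$ rows using independent draws $X_1,\dots,X_T$ from the points $(p_i,p_i')$.

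These draws have mean zero, and their covariance $\Sigma$ satisfies $\det\Sigma\ge1$ and $\operatorname{tr}\Sigma\le2K^2$. Thus the steps $\zeta_t=\Sigma^{-1/2}X_t$ have identity covariance and length at most $L=2K^2$. The map $\Sigma^{-1/2}$ takes the nonnegative quadrant to a wedge whose angle is $\pi$ minus the angle between $p$ and $p'$. After a rotation, this wedge lies in
$$W=\{z\in\mathbb C:|\arg z|\le(\pi-\varphi)/2\}.$$

*Staying in the wedge.* Exit probabilities from cones are governed by harmonic functions; see [3]. We need a bound which is uniform in the step distribution, so we prove one directly. Let $\gamma=1+\varphi/4$ and
$$\psi(z)=|z|^\gamma\Big(\cos(\gamma\arg z)-\frac\varphi{10}\Big).$$
On $W$ we have $\gamma|\arg z|\le\frac\pi2-(\frac12-\frac\pi8)\varphi$, so $\psi\ge0$. The Laplacian of $\psi$ is $-\frac\varphi{10}\gamma^2|z|^{\gamma-2}$, and its third derivatives are $O(|z|^{\gamma-3})$.

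Let $\rho=CL^3/\varphi$ for a large absolute constant $C$. If $z\in\rho+W$, then $|z|\ge\rho$ and the disk of radius $L$ about $z$ lies in $W$. Taylor's theorem gives
$$\mathbb E\,\psi(z+\zeta_1)\le\psi(z)-\frac\varphi{40}|z|^{\gamma-2}.$$
Let $Z_t=\rho+\zeta_1+\dots+\zeta_t$, and let $\tau$ be its first exit time from $\rho+W$. Since $\psi(Z_{\min(\tau,T)})\ge0$, summing this inequality gives
$$\frac\varphi{40}\,\mathbb E\sum_{t<\min(\tau,T)}|Z_t|^{\gamma-2}\le\psi(\rho)\le\rho^2.$$

Let $\mathcal E$ be the event that $|Z_t-\rho|\le L\sqrt T\log m$ for all $t\le T$. By Hoeffding's inequality, it fails with probability $O(m^{-3})$. On $\mathcal E\cap\{\tau>T\}$, the sum above is at least $T^{\gamma/2}/(2L\log m)$. Therefore
$$\mathbb P(\mathcal E\text{ and }\tau>T)\le(\log m)^{O(1)}T^{-\gamma/2}.\tag{4}$$

*The remaining rows.* Return to the random column, and condition on top $T$ rows for which the event in (4) holds. Write $p_i=v_i+1/m$, so that the $v_i$ are integers with sum $-1$. A proper partial sum of $p$ is nonnegative exactly when the corresponding sum of $v$ is.

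Let $x$ be the sum of $v$ over the top $T$ rows. Then $0\le x\le KL\sqrt T\log m$. The remaining integers sum to $-(x+1)$, and their proper partial sums must all exceed this value. By Lemma 3.3(2), this has probability at most $(x+1)/(m-T)$.

Combining this with (4), the probability of rejecting both vectors is at most
$$\frac{(\log m)^{O(1)}T^{-\varphi/8}}m+O(m^{-3}).$$
Since $T^{-\varphi/8}\le\exp(-(\frac1{16}-o(1))(\log m)^\varepsilon)$, this is at most $\eta/m$. ∎

**Lemma 7.4.** *A random column rejects $r$ given distinct members of $\mathcal F$ with probability at most $m^{-3}$.*

*Proof.* We use two theorems of Talagrand. Let $\xi$ be a vector of independent fair signs. Let $Q$ be a set of $r$ vectors with pairwise distances at least $a$, coordinates bounded by $b$ in absolute value, and norms at most $\sigma$. Set $M=\max_{q\in Q}\langle\xi,q\rangle$. For absolute constants $c,C>0$,
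$$\mathbb EM\ge c\min(a\sqrt{\log r},\,a^2/b),\qquad\mathbb P(M\le\mathbb EM-u)\le Ce^{-cu^2/\sigma^2}\quad(u\ge0).$$
These are Sudakov minoration for Bernoulli processes [14] and concentration for convex Lipschitz functions [15].

Let $\xi_i$ be $1$ or $-1$ according as entry $i$ of the column is above or below $1/2$. For balanced $p$, the number $\langle\xi,p\rangle$ is either zero or twice a partial sum. If the column has top row $i$ and rejects $p$, then all partial sums weakly share the sign of $p_i$. Thus $\operatorname{sign}(p_i)\langle\xi,p\rangle\ge0$.

For fixed $i$, let $Q$ consist of the $r$ vectors $-\operatorname{sign}(p_i)\,p$. By Lemma 7.2, we may take $a=\sqrt m$, $b=K$ and $\sigma=K\sqrt m$. Then $\mathbb EM=\Omega(\sqrt m\log^2m)$, so $\mathbb P(M\le0)\le e^{-\Omega(\log^2m)}$. A union bound over $i$ completes the proof. ∎

*Proof of Theorem 4(2).* Let $\mathcal F_j$ be the set of members of $\mathcal F$ accepted by the first $j$ columns. If $|\mathcal F_{j-1}|\ge r$, let $Y_j$ be the fraction of $\mathcal F_{j-1}$ rejected by column $j$. Otherwise, let $Y_j=0$. Conditionally on the earlier columns, Lemma 7.3 gives
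$$\mathbb EY_j\le\frac2m,\qquad\mathbb EY_j^2\le\frac\eta m+\frac2{mr}\le\frac{2\eta}m.$$

If $Y_j>1-\frac1{2r}$, then a uniformly chosen $r$-element subset of $\mathcal F_{j-1}$ is entirely rejected with probability at least $1/2$. By Lemma 7.4, such a value of $Y_j$ has probability at most $2m^{-3}$. So, with high probability, it occurs for no $j\le n$.

Define the truncated loss
$$\Lambda_j=\min\{-\log(1-Y_j),\ \log2r\}.$$
Considering $Y_j\le1/2$ and $Y_j>1/2$ separately shows that
$$\Lambda_j\le Y_j+4Y_j^2\log2r,\qquad\Lambda_j\le2Y_j\log2r.$$
Since $\eta\log^2(2r)\to0$, the conditional mean of $\Lambda_j$ is at most $(2+o(1))/m$, and its conditional variance is at most $1/m$. Chebyshev's inequality for the associated martingale gives, with high probability,
$$\sum_{j\le n}\Lambda_j\le(2+o(1))\frac nm+m\le(1-2\varepsilon+o(1))\,m\log\log m.$$

On these two events, $\log|\mathcal F_j|=\log|\mathcal F_{j-1}|-\Lambda_j$ whenever $|\mathcal F_{j-1}|\ge r$. By Lemma 7.2, $\log|\mathcal F_0|\ge(1-\varepsilon-o(1))m\log\log m$. Induction on $j$ now gives
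$$\log|\mathcal F_j|\ge(\varepsilon-o(1))\,m\log\log m>\log r$$
for every $j\le n$. Thus some vector is accepted by all columns, and Lemma 3.2 gives $\operatorname{mrank}(A)\le m-2$. ∎

## 8 Conclusion and Open Questions

These results give a baseline for interpreting order-based ranks. For a long recording, any deficit in underlying rank is strong evidence against noise. A logarithmic deficit in monotone rank, in contrast, is just what noise produces when the number of columns is a power of $m$ strictly between one and two.

The main gap in our results is the square case.

**Question 8.1.** Is there a constant $\beta$ such that $n\times n$ noise has underlying rank $n-n^{\beta+o(1)}$ with high probability? By Theorem 2, any such $\beta$ lies in $[1/10,1/3]$.

Theorem 4 locates only the last increase in monotone rank.

**Question 8.2.** For fixed $k\ge2$, what is the sharp threshold in $n$ for the event $\operatorname{mrank}(A)\ge m-k$?

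Finally, our lower bounds concern probabilities, whereas the Radon rank certifies a bound for the matrix at hand.

**Question 8.3.** Is there a polynomial-time algorithm which always outputs a valid lower bound on underlying rank, and which outputs $(1-o(1))n$ with high probability on $n\times n$ noise?

## References

1. N. Alon, P. Frankl and V. Rödl, Geometrical realization of set systems and probabilistic communication complexity, *FOCS* (1985).
2. A. Bogomolnaia and J.-F. Laslier, Euclidean preferences, *J. Math. Econom.* 43 (2007).
3. D. Denisov and V. Wachtel, Random walks in cones, *Ann. Probab.* 43 (2015).
4. D. Haussler and E. Welzl, $\varepsilon$-nets and simplex range queries, *Discrete Comput. Geom.* 2 (1987).
5. Z. Kabluchko, V. Vysotsky and D. Zaporozhets, Convex hulls of random walks, hyperplane arrangements, and Weyl chambers, *Geom. Funct. Anal.* 27 (2017); arXiv:1510.04073.
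6. C. Lienkaemper, *Combinatorial geometry of neural codes, neural data analysis, and neural networks*, Ph.D. dissertation, Pennsylvania State University (2022); arXiv:2209.07583.
7. C. Lienkaemper, Using oriented matroids to find low rank structure in presence of nonlinearity, arXiv:2312.17365.
8. J. Matoušek, *Lectures on Discrete Geometry*, Springer (2002).
9. J. Milnor, *Morse Theory*, Princeton University Press (1963).
10. A. Montanari, Y. Zhong and K. Zhou, Tractability from overparametrization: the example of the negative perceptron, *Probab. Theory Related Fields* 188 (2024).
11. A. Morgan and A. Sommese, A homotopy for solving general polynomial systems that respects $m$-homogeneous structures, *Appl. Math. Comput.* 24 (1987).
12. M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, *Electron. Commun. Probab.* 18 (2013).
13. F. Spitzer, A combinatorial lemma and its application to probability theory, *Trans. Amer. Math. Soc.* 82 (1956).
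14. M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer (2014), Chapter 5.
15. M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, *Publ. Math. IHÉS* 81 (1995).
16. M. Talagrand, Intersecting random half cubes, *Random Structures Algorithms* 15 (1999).
17. L. Thorburn, M. Polukarov and C. Ventre, Error in the Euclidean preference model, arXiv:2208.08160.
18. F. Wei, Upper bound for intermediate singular values of random matrices, *J. Math. Anal. Appl.* 445 (2017); arXiv:1606.03931.
19. J. G. Wendel, A problem in geometric probability, *Math. Scand.* 11 (1962).
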